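# Limiting Subgradients of Minimal Time Functions: Failure of the Enlargement Formula along Entire Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a minimal time function with a bounded convex velocity set $F$ containing the origin in its interior, Mordukhovich and Nam represented limiting normals to enlargements of the target by right-sided subgradients. We study how badly this formula can fail for the ordinary limiting subdifferential. In dimension three it fails along an entire front, for some target, if and only if $F$ has uncountably many nonsmooth extreme points. If there are only countably many, it holds generically on every front, in any finite dimension. For velocity sets with a circular ridge in a weakly compactly generated space $X$, it can fail at all points of a prescribed set of levels if and only if the cardinality of that set does not exceed the density of $X$. Thus, for a suitable norm on $\mathbb R^3$, it can fail at every point at positive rational distance from the target. In a Hilbert space of density at least the continuum, after an arbitrarily small change of the norm, it can fail at every point outside the target.

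**Key words:** Variational analysis, Minimal time functions, Distance functions, Limiting and right-sided subdifferentials, Enlargements, Banach spaces

**Mathematical Subject Classification (2020):** 49J52, 49J53, 52A15, 46B26

## 1 Introduction

This paper concerns the relation between subgradients of the *minimal time function*

$$\tau(x)=\tau_F(x;\Omega):=\inf_{w\in\Omega}p_F(w-x),\qquad x\in X,\tag{1.1}$$

and normals to the *enlargements* $\Omega_r:=\{x\mid \tau(x)\le r\}$, $r>0$. Our *standing assumptions* are that $X\ne\{0\}$ is a real Banach space, that the *target* $\Omega\subset X$ is nonempty and closed, and that the *velocity set* $F\subset X$ is closed, convex, and bounded with $0\in\operatorname{int}F$. Here $p_F$ is the Minkowski function of $F$. We call $\operatorname{bd}\Omega_r$ the *front* at level $r$.

Let $x\notin\Omega$ and $r=\tau(x)$. The Fréchet subgradients of $\tau$ at $x$ are exactly the normalized Fréchet normals to $\Omega_r$; see [3, 4, 8, 11]. The corresponding formula for the limiting constructions would be

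$$N(x;\Omega_r)=\{0\}\cup\bigcup_{\lambda>0}\lambda\,\partial\tau(x).\tag{1.2}$$

This is false at the center of a Euclidean disk whose exterior is the target [9, Subsection 1.3.3]. Mordukhovich and Nam therefore introduced the smaller *right-sided* subdifferential $\partial_\ge$ in [10], and they proved in [11, Theorem 4.4] that (1.2) holds with $\partial_\ge\tau$ in every Banach space. The later extensions [12, Theorem 6.5] and [13, Theorem 5.4], which relax interiority and calmness assumptions, retain $\partial_\ge\tau$.

It is the ordinary limiting subdifferential that has a comprehensive calculus, and the disk example involves a single point, a local maximizer of $\tau$. One may thus hope to improve [11, Theorem 4.4] by proving (1.2) at most points of every front, or at least somewhere outside the target. We show when such improvements are impossible. Call $x\notin\Omega$ *exceptional* if (1.2) fails at $x$, and call $v\in\operatorname{bd}F$ *singular* if $F$ has more than one supporting hyperplane at $v$.

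**(A)** If $\dim X<\infty$ and $F$ has at most countably many singular extreme points, then the exceptional points are meager in every front. If $\dim X=3$ and $F$ has uncountably many such points, then some target has a nonempty front consisting entirely of exceptional points (Theorems 3.1 and 3.2).

**(B)** Let $X=\mathbb R^2\times Y$, $Y\neq\{0\}$, be weakly compactly generated (WCG), for instance separable or reflexive. Suppose that $F$ has a *circular ridge*: for some $\theta>0$,

$$p_F(a,0)=|a|\quad\text{and}\quad p_F(a,y)\ge |a|+\theta\|y\|\quad\text{for all }(a,y)\in X,\tag{1.3}$$

where $|\cdot|$ is the Euclidean norm. Given $E\subset(0,\infty)$, there is a target for which all the sets $\{\tau=r\}$, $r\in E$, are nonempty and entirely exceptional if and only if $\operatorname{card}E\le\operatorname{dens}X$ (Theorem 5.2).

**(C)** A Hilbert space of density at least the continuum has uniformly convex norms, arbitrarily close to the given one, for which every point outside a suitable proper target is exceptional (Corollary 5.4).

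All our examples satisfy the well-posedness condition of [11], and the offending subgradients are norm limits of Fréchet subgradients. The failure is therefore caused neither by missing projections nor by weak$^*$ convergence.

Other irregularities of distance functions have been studied for the Euclidean norm. Zamfirescu [17] showed that points with several projections can be dense, Santilli [16] found hypersurfaces whose parallel sets are nowhere $C^1$, and Rataj and Winter [14] studied the radii at which the volume of parallel sets is nondifferentiable. Our constructions also use dense families of corners, but by (A) no Euclidean front in $\mathbb R^n$ is entirely exceptional. We also integrate indicators of Cantor sets of positive measure, a classical way of producing Lipschitz functions with large subdifferentials; see [5] and its references for related constructions. We are not aware of earlier examples in which (1.2) fails on a nonempty relatively open part of a front.

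Section 2 collects definitions and known facts. Section 3 proves (A). Section 4 constructs targets with many exceptional fronts at once. Section 5 shows that the number of these fronts is optimal and derives (B) and (C).

We write $B(c,\rho)$ for an open ball, $\operatorname{dens}X$ for the least cardinality of a dense subset of $X$, and $\mathfrak c$ for the cardinality of $\mathbb R$. Further, $\sigma_F(x^*):=\sup_{v\in F}\langle x^*,v\rangle$ and $F^\circ:=\{\sigma_F\le1\}$.

## 2 Basic Definitions and Preliminaries

We follow the terminology of [9, 11]. For $\varepsilon\ge0$, a set $C\ni x$, and a continuous function $\varphi$, put

$$\widehat N_\varepsilon(x;C):=\Big\{x^*\ \Big|\ \limsup_{z\to x,\ z\in C}\frac{\langle x^*,z-x\rangle}{\|z-x\|}\le\varepsilon\Big\},$$

$$\widehat\partial_\varepsilon\varphi(x):=\Big\{x^*\ \Big|\ \liminf_{z\to x}\frac{\varphi(z)-\varphi(x)-\langle x^*,z-x\rangle}{\|z-x\|}\ge-\varepsilon\Big\},$$

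omitting the index when $\varepsilon=0$. The *limiting normal cone* $N(x;C)$ consists of the weak$^*$ limits of sequences $x_k^*\in\widehat N_{\varepsilon_k}(x_k;C)$ with $\varepsilon_k\downarrow0$ and $C\ni x_k\to x$. The *limiting subdifferential* $\partial\varphi(x)$ is obtained in the same way from $x_k^*\in\widehat\partial_{\varepsilon_k}\varphi(x_k)$. Requiring also that $\varphi(x_k)\ge\varphi(x)$ gives the *right-sided subdifferential* $\partial_\ge\varphi(x)$. These limiting objects are unchanged by equivalent renorming.

The function $\tau$ is Lipschitz, with $\tau(x)\le\tau(z)+p_F(z-x)$. For $v\in\operatorname{bd}F$ and $t>0$,

$$\partial p_F(tv)=\partial p_F(v)=\{x^*\in F^\circ\mid\langle x^*,v\rangle=1\}.\tag{2.1}$$

This is a face of $F^\circ$, and $v$ is singular exactly when it is not a singleton.

Let $M(x):=\{w\in\Omega\mid p_F(w-x)=\tau(x)\}$. We call (1.1) *well posed* at $x\notin\Omega$ if for every sequence $x_k\to x$ there are $w_k\in M(x_k)$ having a convergent subsequence. This implies the condition of [11, Definition 3.7], and it always holds when $\dim X<\infty$.

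The next statement collects what we need from [11, Theorems 4.2, 4.4, 5.2, and 5.3].

**Proposition 2.1 (known relations at out-of-set points).** *Let $x\notin\Omega$ and $r=\tau(x)$. Then:*

(i) $\widehat\partial\tau(x)=\{x^*\in\widehat N(x;\Omega_r)\mid\sigma_F(-x^*)=1\}$.

(ii) $N(x;\Omega_r)=\{0\}\cup\bigcup_{\lambda>0}\lambda\,\partial_\ge\tau(x)$.

(iii) $\widehat\partial\tau(x)\subset-\partial p_F(w-x)$ *for every* $w\in M(x)$.

(iv) *If $\dim X<\infty$, each $x^*\in\partial\tau(x)$ belongs to $-\partial p_F(w-x)$ for some $w\in M(x)$.*

Since $\partial_\ge\tau(x)\subset\partial\tau(x)$, assertion (ii) shows that

$$x\text{ is exceptional}\iff\partial\tau(x)\not\subset N(x;\Omega_{\tau(x)}).\tag{2.2}$$

In particular, $\partial_\ge\tau(x)\neq\partial\tau(x)$ at every exceptional point.

## 3 Exceptional Fronts via Singular Extreme Points of Velocity Sets

We begin with the positive result. It applies to smooth velocity sets, to polytopes, and to all velocity sets in the plane.

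**Theorem 3.1 (generic validity on every front).** *Let $\dim X<\infty$, and let $F$ have at most countably many singular extreme points. Then for every target and every $r>0$, the exceptional points of $S:=\operatorname{bd}\Omega_r$ form a meager subset of $S$.*

**Proof.** We have $\tau=r$ on $S$. The mapping

$$V(z):=\{v\in F\mid z+rv\in\Omega\},\qquad z\in S,$$

has closed graph and nonempty values in the compact set $\operatorname{bd}F$, so it is upper semicontinuous. By Fort's theorem [7], it is lower semicontinuous outside a meager subset of $S$. For each singular extreme point $u$ and each integer $m>1/r$, consider the closed set

$$S_{u,m}:=\{z\in S\mid \tau(z+tu)=r-t\ \text{ for all }t\in[0,1/m]\}.$$

There are countably many such sets, and their boundaries relative to $S$ are nowhere dense. Fix $x\in S$ that lies in none of these boundaries and at which $V$ is lower semicontinuous. It suffices to show that every $x^*\in\partial\tau(x)$ belongs to $N(x;\Omega_r)$.

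By Proposition 2.1(iv), $-x^*\in\partial p_F(v)$ for some $v\in V(x)$. We claim that

$$-z^*/\sigma_F(-z^*)\in\partial p_F(v)\quad\text{whenever }0\ne z^*\in N(x;\Omega_r).\tag{3.1}$$

Indeed, $z^*$ is a limit of nonzero Fréchet normals $z_k^*$ at points $z_k\to x$, which necessarily lie in $S$. Choose $v_k\in V(z_k)$ with $v_k\to v$. Proposition 2.1(i),(iii) gives $\langle-z_k^*,v_k\rangle=\sigma_F(-z_k^*)$, and (3.1) follows in the limit.

Since $x$ is a boundary point of a closed set in finite dimensions, $N(x;\Omega_r)\ne\{0\}$. If $v$ is not singular, (3.1) now yields $x^*\in N(x;\Omega_r)$.

Suppose that $v$ is singular. Write $v=\mu u+(1-\mu)v'$, where $u$ is an extreme point of $F$, $v'\in F$, and $0<\mu\le1$. By (2.1) we have $\partial p_F(v)\subset\partial p_F(u)$, so $u$ is singular. For $0\le t\le\mu r$,

$$r-t\le\tau(x+tu)\le p_F(rv-tu)\le r-t.$$

Hence $x\in S_{u,m}$ for some $m$. By the choice of $x$, there is $\delta>0$ with $S\cap B(x,\delta)\subset S_{u,m}$.

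Relation (3.1) also gives $\langle z^*,u\rangle<0$ for all nonzero $z^*\in N(x;\Omega_r)$. By [15, Theorems 6.28 and 6.36], this implies that $z+tu'\in\Omega_r$ for all $z\in\Omega_r$ near $x$, all $u'$ near $u$, and all small $t\ge0$. As $x\notin\operatorname{int}\Omega_r$, it follows that $x-t_0u\notin\Omega_r$ for all small $t_0>0$. Fix such a $t_0$ with $2t_0\le1/m$ and $t_0\|u\|<\delta/2$. Choose an open neighborhood $W\subset B(x,\delta/2)$ of $x$ such that $W-t_0u$ misses $\Omega_r$.

For each $z\in\Omega_r\cap W$ there is $t\in[0,t_0]$ with $z-tu\in S\cap B(x,\delta)\subset S_{u,m}$. Therefore $t=r-\tau(z)$, and

$$z-(r-\tau(z))u\in S,\qquad \tau(z+su)=\tau(z)-s\quad(0\le s\le t_0).\tag{3.2}$$

Take $x_k\to x$ and $x_k^*\in\widehat\partial\tau(x_k)$ with $x_k^*\to x^*$. If $\tau(x_k)\ge r$ infinitely often, Proposition 2.1(ii) applies. Otherwise put $t_k:=r-\tau(x_k)>0$ and $z_k:=x_k-t_ku$. For large $k$ we have $z_k\in S\cap W$, and (3.2) gives

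$$\tau\big(x_k+(z-z_k)\big)=\tau(z+t_ku)\le r-t_k=\tau(x_k)\quad\text{for all }z\in\Omega_r\cap W.$$

Thus $x_k^*\in\widehat N(z_k;\Omega_r)$. Since $z_k\to x$, we conclude that $x^*\in N(x;\Omega_r)$. $\triangle$

By Baire's theorem, no nonempty front in the plane can be entirely exceptional. In dimension three, the hypothesis of Theorem 3.1 is exactly what prevents this.

**Theorem 3.2 (characterization of velocity sets admitting exceptional fronts).** *Let $\dim X=3$. The following are equivalent:*

(a) *$F$ has uncountably many singular extreme points.*

(b) *For every $r>0$ there is a target whose front at level $r$ is nonempty and consists of exceptional points.*

(c) *For some target, the exceptional points are nonmeager in some front.*

**Proof.** Baire's theorem gives (b)$\Rightarrow$(c), and Theorem 3.1 gives (c)$\Rightarrow$(a). Assume (a) and fix $r>0$. We construct a target for which $\Omega_r$ is invariant in a direction $e$, although subgradients just below the front do not annihilate $e$.

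*Step 1: a plane crossing uncountably many edges of $F^\circ$.* For singular $v$, the face $\partial p_F(v)$ has dimension one or two. The body $F^\circ$ has at most countably many two-dimensional faces, and such a face determines $v$. A one-dimensional face confines $v$ to a line, which contains at most two extreme points of $F$. Hence uncountably many distinct segments $[\eta^-,\eta^+]$ have the form $\partial p_F(v)$ with $v\in\operatorname{bd}F$.

The endpoints of each segment are linearly independent, so the conditions

$$\langle\eta^+,e\rangle>1,\qquad\langle\eta^-,e\rangle<-1\tag{3.3}$$

define a nonempty open set of vectors $e$. By separability, a single $e$ satisfies (3.3) for uncountably many segments. Each of them meets the plane $e^\perp\subset X^*$ in exactly one point, which is relatively interior to it. These points are distinct, since distinct faces have disjoint relative interiors.

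Covering $e^\perp$ by four quadrants, we find a basis $a^*,b^*$ of $e^\perp$ such that uncountably many of these points have the form

$$\xi_s:=\frac{a^*+sb^*}{\sigma_F(a^*+sb^*)},\qquad s\in[0,1].$$

Let $A$ be the uncountable set of their parameters. For $s\in A$, denote the corresponding data by $v_s$ and $\eta_s^\pm$. By (2.1),

$$\langle\xi_s,v_s\rangle=1,\qquad\langle\xi_{s'},v_s\rangle<1\quad\text{for all }s'\in[0,1]\setminus\{s\}.\tag{3.4}$$

*Step 2: a convex cylinder with dense edges.* The points of $A$ that are two-sided condensation points of $A$ form an infinite densely ordered set, so every countable linear order embeds in $A$. Let $\iota:\mathbb Q\times\{-1,0,1\}\to A$ be strictly increasing for the lexicographic order. Let $h$ be a primitive of the nondecreasing function

$$t\mapsto\sup\{\iota(t',1)\mid t'\in\mathbb Q,\ t'<t\}.$$

Then $h:\mathbb R\to\mathbb R$ is convex with slopes in $[0,1]$. Enumerate $\mathbb Q=\{t_k\mid k\in\mathbb N\}$ without repetitions. Since $h'_-(t_k)\le\iota(t_k,-1)$ and $h'_+(t_k)\ge\iota(t_k,1)$, we have

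$$s_k:=\iota(t_k,0)\in A\cap\operatorname{int}\partial h(t_k).$$

Put $C:=\{z\mid\langle a^*,z\rangle+h(\langle b^*,z\rangle)\le0\}$. Choose $x_t$, continuously in $t\in\mathbb R$, with $\langle b^*,x_t\rangle=t$ and $\langle a^*,x_t\rangle=-h(t)$. Then $\operatorname{bd}C=\bigcup_t(x_t+\mathbb Re)$. For $s\in\partial h(t)$, define the half-space

$$H(t,s):=\{w\mid\langle\xi_s,w-x_t\rangle\ge r\}.$$

Convexity of $h$ gives $\langle\xi_s,z-x_t\rangle\le0$ on $C$, and hence

$$p_F(w-y)\ge\langle\xi_s,w-y\rangle\ge r-\langle\xi_s,y-z\rangle\quad\text{for }w\in H(t,s),\ z\in C,\ y\in X.\tag{3.5}$$

*Step 3: the target.* For $k\in\mathbb N$ and $j\in\mathbb Z$, put

$$x_{kj}:=x_{t_k}+(j/k)e,\qquad w_{kj}:=x_{kj}+rv_{s_k}\in H(t_k,s_k).$$

Let $\Omega$ be the closure of the union of all the points $w_{kj}$ and all the half-spaces $H(t,h'_+(t))$, $t\in\mathbb R$.

If $y+\delta F\subset C$ for some $\delta>0$, then (3.5) gives $\tau(y)\ge r+\delta$. If $y\notin\operatorname{int}C$, take $t=\langle b^*,y\rangle$ and $s=h'_+(t)$. Then $\langle\xi_s,y-x_t\rangle\ge0$, so $y+rF$ meets $H(t,s)$ and $\tau(y)\le r$. Thus $\Omega_r=X\setminus\operatorname{int}C$. The front is $\operatorname{bd}C$, and all limiting normals to $\Omega_r$ annihilate $e$.

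*Step 4: subgradients below the front.* Fix $k$, $j$, and $\delta\in(0,r)$, and let $y:=x_{kj}+\delta v_{s_k}$. Then $p_F(w_{kj}-y)=r-\delta$. By (3.4) and compactness,

$$\kappa:=\max\{\langle\xi_s,v_{s_k}\rangle\mid s\in[0,1]\setminus\operatorname{int}\partial h(t_k)\}<1.$$

The numbers $h'_+(t)$, $t\in\mathbb R$, and $s_l$, $l\ne k$, all lie outside $\operatorname{int}\partial h(t_k)$. So (3.5) with $z=x_{kj}$ gives $p_F(w-y)\ge r-\kappa\delta$ on all the half-spaces defining $\Omega$ and at all the points $w_{li}$ with $l\ne k$. For $i\ne j$, (3.3) gives

$$p_F(w_{ki}-y)\ge\max_\pm\Big\langle\eta_{s_k}^\pm,\ (r-\delta)v_{s_k}+\frac{i-j}{k}e\Big\rangle\ge r-\delta+\frac1k.$$

Since $p_F$ is Lipschitz, these gaps show that $\tau=p_F(w_{kj}-\cdot)$ near $y$. Consequently, $-\eta^+_{s_k}\in\widehat\partial\tau(y)$.

Every $x\in\operatorname{bd}C$ is a limit of such points $y$. Compactness of $F^\circ$ and (3.3) yield $x^*\in\partial\tau(x)$ with $\langle x^*,e\rangle\le-1$. By Step 3 and (2.2), $x$ is exceptional. $\triangle$

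We do not assert the implication (a)$\Rightarrow$(b) in higher dimensions. For velocity sets satisfying (1.3), however, the next section gives a much stronger conclusion in every dimension from three on.

## 4 Targets with Prescribed Exceptional Levels

In this section $X=\mathbb R^2\times Y$, where $Y\ne\{0\}$ is a Banach space, and $F$ satisfies (1.3). We fix a nonempty set $E\subset(0,\infty)$ such that

$$E\text{ is countable,}\quad\text{or}\quad Y\text{ has a biorthogonal system of cardinality }\operatorname{card}E.\tag{4.1}$$

The main difficulty is that subgradients propagate along optimal segments toward the target [11, Proposition 3.3]. A subgradient created just below level $s$ therefore produces normals at all lower levels. We attach to each $r\in E$ its own functional, separated from those attached to higher levels.

**Lemma 4.1 (functionals attached to levels).** *There are $\lambda\in(0,\theta]$ and pairs $(e_r,e_r^*)\in Y\times Y^*$, $r\in E$, with $\|e_r^*\|\le\theta$ and $\langle e_r^*,e_r\rangle=1$, such that the seminorms*

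$$q_r(h):=\max\Big\{\lambda\|h\|,\ \sup_{s\in E,\ s>r}|\langle e_s^*,h\rangle|\Big\},\qquad r\ge0,$$

*satisfy $q_r(e_r)<1$ for all $r\in E$. Moreover, every open ball of $Y$ contains $\max\{\aleph_0,\operatorname{card}E\}$ pairwise disjoint closed balls of positive radius.*

**Proof.** A supremum over the empty set is understood as zero. Suppose that $E$ is countable. Choose $f,f^*$ with $\|f^*\|=\theta/2$ and $\langle f^*,f\rangle=1$, and numbers $\delta_r>0$ with $\sum_{r\in E}\delta_r\le1$. Put

$$m_r:=1+\sum_{s\in E,\ s\ge r}\delta_s,\qquad e_r^*:=m_rf^*,\qquad e_r:=f/m_r.$$

For $s>r$ we have $0<\langle e_s^*,e_r\rangle\le1-\delta_r/m_r$.

If $E$ is uncountable, index the biorthogonal system as $(f_r,f_r^*)$, $r\in E\cup\{0\}$, and scale it so that $\|f_r^*\|=\theta/2$. Put

$$\delta_r:=\frac{\|f_0\|}{\|f_r\|},\qquad e_r^*:=f_0^*+f_r^*,\qquad e_r:=\frac{f_0+\delta_rf_r}{1+\delta_r}.$$

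Then $\langle e_s^*,e_r\rangle=1/(1+\delta_r)$ for $s\ne r$. In both cases $\sup_r\|e_r\|<\infty$, so any sufficiently small $\lambda$ works.

Countably many disjoint balls can be placed along a segment. If $E$ is uncountable, then $\|f_r-f_s\|\ge2/\theta$ for $r\neq s$, so $\operatorname{dens}Y\ge\operatorname{card}E$. By Riesz's lemma, a maximal $1/2$-separated subset of the unit sphere has dense linear span, and hence at least $\operatorname{card}E$ elements. Scaling and translating gives the required balls. $\triangle$

Call a mapping on $Y$ *flat* if it is locally constant on a dense open set. Flat perturbations can be nested without their slopes adding up.

**Lemma 4.2 (flat bump functions).** *Let $c\in Y$, $0<\rho\le1$, $\nu>0$, and $e^*\in Y^*\setminus\{0\}$.*

(i) *There is a flat $\nu$-Lipschitz function $\beta:Y\to[0,\nu]$ that vanishes outside $B(c,\rho/2)$ and is a positive constant on $B(c,\rho/4)$.*

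(ii) *There is a flat function $g:Y\to[0,\nu]$ that vanishes outside $B(c,\rho/4)$, has $g(c)>0$ and Fréchet derivative $e^*$ at $c$, and satisfies*

$$|g(y+h)-g(y)|\le\max\{\nu\|h\|,|\langle e^*,h\rangle|\}\quad\text{for all }y,h\in Y.$$

**Proof.** Take a compact nowhere dense set $K\subset[0,1]$ such that $K\cap[0,t]$ has positive measure for every $t>0$. Let $\omega(t)$ be the measure of $K\cap(-\infty,t]$. This function is nondecreasing, $1$-Lipschitz, positive exactly on $(0,\infty)$, and locally constant off $K$.

If $k:Y\to\mathbb R$ is continuous and constant on no ball, then $\omega\circ k$ is flat. Indeed, $k$ maps balls onto nondegenerate intervals, so the closed set $k^{-1}(K)$ has empty interior.

By Lebesgue's density theorem, there is $t_0\in(0,\nu\rho/4)$ with $\omega'(t_0)=1$. The functions

$$\beta(y):=\min\big\{\omega\big(\nu(\rho/2-\|y-c\|)\big),\ \omega(\nu\rho/4)\big\},$$

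$$g(y):=\omega\big(\min\{t_0+\langle e^*,y-c\rangle,\ \nu(\rho/4-\|y-c\|)\}\big)$$

have the stated properties. They are flat because no ball is contained in the union of a sphere and a hyperplane. $\triangle$

The next proposition is the core of the construction. Property (b) excludes the slope $e_r^*$ above level $r$, while (c) produces this slope arbitrarily close to every point of that level.

**Proposition 4.3 (functions with level-dependent slopes).** *For every $R\ge1$ there is a Lipschitz function $T:X\to[0,\infty)$ that vanishes outside $(-R,R)^2\times Y$, has $T(0,0)\ge R-1$, and satisfies the following:*

(a) *$T(\cdot,y)$ is $1$-Lipschitz, and for every $(a,y)$ there is a unit vector $u\in\mathbb R^2$ with $T(a+tu,y)=T(a,y)-t$ for $0\le t\le T(a,y)$.*

(b) *For all $r\ge0$, $a\in\mathbb R^2$, and $y,y'\in Y$,*

$$\big|\max\{T(a,y),r\}-\max\{T(a,y'),r\}\big|\le q_r(y-y').\tag{4.2}$$

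(c) *If $T(x)=r\in E$, there are points $x_k\to x$ at which $T$ is Fréchet differentiable and whose derivatives converge in norm to $(-u,-e_r^*)$ for some unit vector $u\in\mathbb R^2$.*

**Proof.** Call a function on $\mathbb R^2$ *polygonal* if it is the minimum of finitely many affine functions with gradients of length one. Put

$$D:=[-R,R]^2,\qquad\varphi_0(a,y):=R-\max\{|a_1|,|a_2|\},\qquad C_0:=\emptyset.$$

We construct functions $\varphi_0\ge\varphi_1\ge\cdots$ and nowhere dense sets $C_0\subset C_1\subset\cdots\subset Y$ such that each $\varphi_n(\cdot,y)$ is polygonal, the mapping $y\mapsto\varphi_n(\cdot,y)$ is flat, and $\varphi_n$ satisfies (4.2).

*Step 1: the inductive construction.* Given $\varphi_n$ and $C_n$, take a maximal disjoint family $\mathcal U_n$ of open balls of radius at most $2^{-n}$ that miss $C_n$ and on each of which $\varphi_n(\cdot,y)$ is independent of $y$. Its union is dense in $Y$.

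Fix $U\in\mathcal U_n$, and write $P:=\varphi_n(\cdot,y)$ for $y\in U$. To *every* pair

$$(b,s)\in(D\cap\mathbb Q^2)\times E\quad\text{with}\quad P(b)<s\tag{4.3}$$

assign a ball $B(c,\rho)$, so that the closures of these balls are disjoint and lie in $U$. This is possible by Lemma 4.1. We call these balls the *cells* of stage $n$.

For the cell assigned to $(b,s)$, choose $\nu>0$ with

$$3R\nu\le\min\{\lambda,\ 2^{-n-1}(\rho/2)^2\},\tag{4.4}$$

and take $\beta$ from Lemma 4.2(i). Note that $0\le\beta<1$. Take $g$ from Lemma 4.2(ii) with $e^*=e_s^*$ and with $\nu$ replaced by $\min\{\nu,(s-P(b))(1-\cos\beta(c))\}$. Then

$$0\le g(y)\le(s-P(b))(1-\cos\beta(y))\quad\text{for all }y\in Y.\tag{4.5}$$

Since $P$ is polygonal, there is a unit vector $u$ with $P(a)\le P(b)-\langle u,a-b\rangle$ for all $a$. Let $u^\pm(y)$ be the rotations of $u$ through the angles $\pm\beta(y)$, and put

$$\ell^\pm(a,y):=P(b)-\langle u^\pm(y),a-b\rangle,\qquad\ell^0(a,y):=P(b)-\langle u,a-b\rangle-g(y).$$

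For $y$ in this cell, define

$$\varphi_{n+1}(a,y):=\min\{P(a),\ \ell^+(a,y),\ \ell^-(a,y),\ \ell^0(a,y)\}.\tag{4.6}$$

Outside all cells of stage $n$, put $\varphi_{n+1}:=\varphi_n$. The right-hand side of (4.6) equals $P(a)$ when $\|y-c\|\ge\rho/2$, so (4.6) holds on the closed cell as well.

Let $C_{n+1}$ consist of $C_n$ and the centers of the new cells. These centers form a discrete set, so $C_{n+1}$ is nowhere dense. Each $\varphi_{n+1}(\cdot,y)$ is polygonal. Flatness holds inside each cell by Lemma 4.2, and outside the closure of the union of the cells by induction. Hence it holds on $Y$.

*Step 2: preservation of (4.2).* For $a\notin D$ we have $\varphi_{n+1}(a,\cdot)<0$, and there is nothing to prove. Let $a\in D$, and first consider $y,y'$ in one closed cell.

Since $|a-b|\le3R$, the functions $\ell^\pm(a,\cdot)$ are $\lambda$-Lipschitz by (4.4). If $s>r$, the increments of $\ell^0(a,\cdot)$ are bounded by $q_r$, and (4.2) follows.

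If $s\le r$, it suffices to show that deleting $\ell^0$ from (4.6) does not change $\max\{\varphi_{n+1},r\}$. Put $m:=\min\{\ell^+,\ell^-\}$ and $t:=-\langle u,a-b\rangle$. The assertion is clear where $m\le r$. Where $m>r$, we have

$$s<m\le\tfrac12(\ell^++\ell^-)=P(b)+t\cos\beta(y).$$

Thus $t>s-P(b)$, and (4.5) gives

$$\ell^0-m\ge t(1-\cos\beta(y))-g(y)\ge0,$$

as required.

Now suppose that $y,y'$ do not lie in a common closed cell. If $y$ lies in a cell, let $y_1$ be the point at which $[y,y']$ leaves it; otherwise let $y_1=y$. Define $y_2$ similarly from $y'$. The points $y,y_1,y_2,y'$ occur in this order, and $y_1,y_2$ lie in no cell of stage $n$. Apply the estimate just proved to the two end pieces and the inductive hypothesis to $y_1,y_2$. Adding the three inequalities gives (4.2), since $q_r$ is additive along a segment.

*Step 3: passage to the limit.* On $D\times B(c,\rho)$, the difference $\varphi_n-\varphi_{n+1}$ is at most $3R\nu$, and it vanishes unless $\|y-c\|<\rho/2$. In the latter case $y$ is at distance at least $\rho/2$ from every point of $C_n$. By (4.4), on $D\times Y$ we have

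$$0\le\varphi_n-\varphi_{n+1}\le2^{-n-1},\qquad(\varphi_n-\varphi_{n+1})(a,y)\le2^{-n-1}\|y-c'\|^2\quad(c'\in C_n).\tag{4.7}$$

So $\varphi_n$ converges uniformly on $D\times Y$ to some $\varphi\ge\varphi_0-1$, and $T:=\lim_n\max\{\varphi_n,0\}$ exists uniformly on $X$. The function $T$ vanishes where required, has $T(0,0)\ge R-1$, is $1$-Lipschitz in $a$, and satisfies (b). Taking $r=0$ in (b) shows that it is $\theta$-Lipschitz in $y$.

Given $(a,y)$, choose unit vectors $u_n$ with $\varphi_n(a+tu_n,y)\le\varphi_n(a,y)-t$ for all $t\ge0$. Any cluster point $u$ satisfies $T(a+tu,y)\le T(a,y)-t$ for $0\le t\le T(a,y)$. The Lipschitz bound gives equality, which proves (a).

*Step 4: proof of (c).* Let $T(a,y)=r\in E$. By (a), there are $b_k\in\mathbb Q^2\cap\operatorname{int}D$ with $b_k\to a$ and $T(b_k,y)<r$.

Fix $k$. Recall that $\varphi_n\le T+2^{-n}$ on $D\times Y$, and that the balls of $\mathcal U_n$ have dense union and radii at most $2^{-n}$. For large $n$ there is therefore $U\in\mathcal U_n$ inside $B(y,1/k)$ whose function $P$ satisfies $P(b_k)<r$. By (4.3), $U$ contains a cell assigned to $(b_k,r)$. Denote its center by $c_k$ and its unit vector by $u_k$.

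At $x_k:=(b_k,c_k)$, the first three entries in (4.6) equal $P(b_k)$, while the last equals $P(b_k)-g(c_k)<P(b_k)$. Hence $\varphi_{n+1}=\ell^0$ near $x_k$. Since $c_k\in C_j$ for all $j>n$, (4.7) gives

$$0\le\varphi_{n+1}(a',y')-\varphi(a',y')\le\|y'-c_k\|^2\quad\text{on }D\times Y.$$

Thus $\varphi$ is Fréchet differentiable at $x_k$ with derivative $(-u_k,-e_r^*)$. Since $x_k\to(a,y)$ and $r>0$, we have $T=\varphi$ near $x_k$ for large $k$. Passing to a convergent subsequence of $\{u_k\}$ completes the proof. $\triangle$

**Theorem 4.4 (targets with prescribed exceptional levels).** *Under (1.3) and (4.1), there is a target $\Omega$ such that $\tau(X)=[0,\infty)$, problem (1.1) is well posed at every $x\notin\Omega$, and every point $x$ with $\tau(x)\in E$ is exceptional. At each such point, some element of $\partial\tau(x)\setminus N(x;\Omega_{\tau(x)})$ is a norm limit of Fréchet derivatives of $\tau$ taken at points converging to $x$.*

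**Proof.** For $R\in\mathbb N$, take $T_R$ from Proposition 4.3. Choose $a_R\in\mathbb R^2$ so that the squares $a_R+[-R,R]^2$ are pairwise disjoint, and put

$$T(a,y):=\sup_RT_R(a-a_R,y),\qquad\Omega:=\{T=0\}.$$

The function $T$ inherits (a)–(c) and has range $[0,\infty)$. For $(b,z)\in\Omega$, condition (1.3) gives

$$T(a,y)\le|b-a|+\theta\|z-y\|\le p_F(b-a,z-y).$$

Hence $T\le\tau$. Conversely, (a) provides a unit vector $u$ with $(a+T(a,y)u,\,y)\in\Omega$. Since $p_F(u,0)=1$, we get $T=\tau$, and this point belongs to $M(a,y)$. Compactness of the unit circle now gives well-posedness.

Fix $r\in E$ and put $\gamma:=q_r(e_r)<1$. Let $(a,y)\in\Omega_r$ and $t\in\mathbb R$. By (b), $\tau(a,y+te_r)\le r+\gamma|t|$. By (a), there is $a_t$ with

$$|a_t-a|\le\gamma|t|\quad\text{and}\quad(a_t,y+te_r)\in\Omega_r.$$

Use the norm $|a|+\|y\|$ on $X$, and test $(a^*,y^*)\in\widehat N_\varepsilon((a,y);\Omega_r)$ at these points as $t\to0$ from both sides. This gives

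$$|\langle y^*,e_r\rangle|\le\gamma|a^*|+\varepsilon(1+\|e_r\|).$$

The component $a^*$ is finite-dimensional, so the inequality passes to weak$^*$ limits:

$$N(x;\Omega_r)\subset\big\{(a^*,y^*)\ \big|\ |\langle y^*,e_r\rangle|\le\gamma|a^*|\big\}\quad\text{for all }x\in\Omega_r.\tag{4.8}$$

If $\tau(x)=r$, then (c) gives $(-u,-e_r^*)\in\partial\tau(x)$ with $|u|=1$. Since $\langle e_r^*,e_r\rangle=1>\gamma$, this subgradient is not a normal by (4.8). $\triangle$

## 5 The Number of Exceptional Levels

It remains to show that Theorem 4.4 produces as many levels as possible. The upper bound adapts the classical argument that a real function on a separable metric space has only countably many local maximum values. The use of WCG spaces to pass from weak$^*$ closures to sequential limits follows Borwein and Fitzpatrick [2].

We use two standard facts; see [1] and [6, Chapter 13]. First, a WCG space has a biorthogonal system whose vectors span a dense subspace. Second, its dual ball with the weak$^*$ topology is an Eberlein compact. In such a compact, and in its product with $[0,1]$, every point in the closure of a set is the limit of a sequence from that set.

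**Proposition 5.1 (upper bound for exceptional levels).** *Let $X$ be WCG. For any $F$ and $\Omega$, the set $\{\tau(x)\mid x\text{ is exceptional}\}$ has cardinality at most $\operatorname{dens}X$.*

**Proof.** All $\varepsilon$-subgradients of $\tau$ with $\varepsilon\le1$ lie in a fixed closed ball $K\subset X^*$. Choose bases $\mathcal V$ of $X$ and $\mathcal W$ of $(K,w^*)$ of cardinality at most $\operatorname{dens}X$. There are at most $\operatorname{dens}X$ values of the form

$$s(V,W,n):=\sup\{\tau(z)\mid z\in V,\ \widehat\partial_{1/n}\tau(z)\cap W\ne\emptyset\},\qquad V\in\mathcal V,\ W\in\mathcal W,\ n\in\mathbb N.$$

Suppose that $r=\tau(x)>0$ is none of them, and let $x^*\in\partial\tau(x)$. Whenever $x\in V$ and $x^*\in W$, we have $s(V,W,n)\ge r$, and hence $s(V,W,n)>r$. So for every $n$, the functional $x^*$ lies in the weak$^*$ closure of

$$A_n:=\bigcup\big\{\widehat\partial_{1/n}\tau(z)\ \big|\ \|z-x\|<1/n,\ \tau(z)>r\big\}.$$

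Therefore $(x^*,0)$ lies in the closure of $\bigcup_n(A_n\times\{1/n\})$ in $K\times[0,1]$, and it is the limit of a sequence from this union. This shows that $x^*\in\partial_\ge\tau(x)$. By Proposition 2.1(ii), $x$ is not exceptional. $\triangle$

**Theorem 5.2 (characterization of entirely exceptional families of levels).** *Let $X=\mathbb R^2\times Y$ be WCG with $Y\ne\{0\}$, let $F$ satisfy (1.3), and let $\emptyset\ne E\subset(0,\infty)$. The following are equivalent:*

(a) *For some target, each set $\{\tau=r\}$, $r\in E$, contains an exceptional point.*

(b) *For some target with (1.1) well posed at all out-of-set points, each set $\{\tau=r\}$, $r\in E$, is nonempty and consists of exceptional points.*

(c) $\operatorname{card}E\le\operatorname{dens}X$.

**Proof.** Clearly (b) implies (a), and (a) implies (c) by Proposition 5.1. Assume (c). If $E$ is uncountable, then $Y$ is a nonseparable WCG space of density $\operatorname{dens}X$. A biorthogonal system with dense span in $Y$ has at least that many elements. Hence (4.1) holds in all cases, and Theorem 4.4 gives (b). $\triangle$

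Taking $Y=\mathbb R$ and $E=\mathbb Q\cap(0,\infty)$ gives the following example. Its dimension is minimal by Theorem 3.1, and by Proposition 5.1 the rationals cannot be replaced by an uncountable set.

**Corollary 5.3 (failure at all rational distances).** *Equip $\mathbb R^3$ with the norm $(x_1^2+x_2^2)^{1/2}+|x_3|$. There is a nonempty closed set whose distance function is unbounded and violates (1.2) at every point where its value is a positive rational number.*

Our last result shows that, in the generality of [11], the right-sided subdifferential may be indispensable at every out-of-set point.

**Corollary 5.4 (failure at all out-of-set points).** *Let $X$ be WCG. There are a velocity set $F$ and a target $\Omega\ne X$ such that every $x\notin\Omega$ is exceptional if and only if $\operatorname{dens}X\ge\mathfrak c$. In that case they can be chosen so that (1.1) is well posed at every $x\notin\Omega$. If, moreover, $X$ is a Hilbert space and $\theta>0$, then $p_F$ can be taken to be a uniformly convex norm with*

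$$\|x\|\le p_F(x)\le(1+\theta)\|x\|,\qquad x\in X.$$

**Proof.** If $\Omega\ne X$, then $\tau$ takes all values in some interval $(0,r)$. Necessity follows from Proposition 5.1.

For sufficiency, write $X=\mathbb R^2\times Y$, put $p_F(a,y):=|a|+\|y\|$, and apply Theorem 5.2 with $E=(0,\infty)$. In a Hilbert space, take the decomposition to be orthogonal and use instead

$$p_F(a,y):=(|a|^2+\|y\|^2)^{1/2}+\theta\|y\|.$$

This norm satisfies (1.3) and the stated bounds. It is uniformly convex, being the sum of a uniformly convex norm and a continuous seminorm. $\triangle$
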